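# Law-Invariant Empirical Risk Minimization with Near-Optimal Pass Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse learning replaces the average of $N$ training losses by a risk measure that emphasizes the large ones. For convex Lipschitz losses, the average can be minimized to accuracy $\epsilon$ with $O(\epsilon^{-2})$ gradient queries, whereas the maximum needs about $\epsilon^{-2/3}$ full passes over the data. We determine the number of passes for every law-invariant coherent risk measure. Let $w_k$ be the risk of a vector with $k$ ones and $N-k$ zeros. Up to logarithmic factors and one additional pass, the query complexity is

$$
\frac1{\epsilon^2}+N\max_{1\le k\le N}\min\Big\{\Big(\frac{w_k}{\epsilon}\Big)^{2/3},\ \frac{w_k}{\epsilon\sqrt k}\Big\}.
$$

The upper bound is attained by an accelerated stochastic method that learns the model, the loss quantiles and the worst-case spectrum together. It requires no smoothness, no bound on the loss values and no separable description of the risk measure. It also handles any number of risk constraints. The lower bound holds for each risk measure separately and for all randomized algorithms.

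## 1 Introduction

A model with a small average loss can still fail badly on part of its data. A common remedy is to minimize a risk measure of the training losses, such as conditional value at risk (CVaR) [20], a spectral risk measure [1], or the worst case over a divergence ball [17]. Each of these is a law-invariant coherent risk measure: it is the largest weighted average of the losses over a permutation-invariant set of weights. The maximizing weight of one example depends on all the other losses, so sampling one example does not give an unbiased gradient.

The cost of this dependence is understood for the maximum loss, whose complexity is $\widetilde\Theta(N\epsilon^{-2/3}+\epsilon^{-2})$ [3, 8]. Carmon and Hausler [5] extend the upper bound to $f$-divergence balls. Their bound is the same for all balls, however small, and their method relies on a dual problem with two scalar variables. A general law-invariant risk measure has no such dual, because it involves all quantiles of the losses and a maximization over spectra. This leaves open how many passes a given risk measure requires, and which of its properties decide that number.

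In this paper, we show that the values of the risk measure on $0$–$1$ vectors decide it. We write the objective as a game with two levels. The *inner problem* minimizes a mixture of tail averages over the model and a vector of thresholds, and the *outer problem* chooses the mixture. Both levels are updated from single samples, and occasional full passes control the variance. The contributions are:

- An algorithm for every law-invariant coherent risk measure of $N$ nonsmooth convex losses, which extends to convex risk measures and to risk constraints.
- A lower bound for every such coherent risk measure, matching the algorithm up to logarithmic factors and one pass.
- The resulting rates for standard families, including a continuum of exponents between the average and the maximum.

## 2 Related Work

Dimension-free methods for this problem can be grouped by how they obtain the weights of the examples. The first group recomputes the weights at every step or learns them through a primal-dual game, which takes $\widetilde O(N\epsilon^{-2})$ queries (see [5, Table 1]). We know of no better published dimension-free bound that covers all law-invariant coherent risk measures of nonsmooth losses. The second group estimates the weights from minibatches. For bounded losses, Levy et al. [17] obtain $\widetilde O(N/(K\epsilon^2))$ for the average of the $K$ largest losses, and an $\epsilon^{-3}$ rate for $\chi^2$ balls. Such methods also apply to infinite populations, and they do not benefit from revisiting the data. The third group exploits the stability of the weights in small balls, together with ball acceleration [7]. It gives the $\widetilde O(N\epsilon^{-2/3}+\epsilon^{-2})$ bounds of [3, 5], which are the closest to ours. Other work assumes smooth, regularized objectives [18] or counts communication rounds [16].

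Our proof uses several existing ideas. The mixture representation is due to Kusuoka [14]. The dual form of spectral risk is developed in [4, 20], and Kim et al. [12] parameterize it by an ordered vector of thresholds. The stability of exponential weights and of thresholds inside a ball comes from [5, 8]. Our acceleration scheme is related to gradient sliding [15], momentum damping [6] and the ball method of [9]. Cancelling variance against a convexity gap at an anchor point follows [2, 23]. We also use optimistic online learning [21] and exponential weights [10] over step functions, as in online isotonic regression [13]. The lower bound runs many copies of the hidden chain of [8] in parallel.

## 3 Backgrounds

### 3.1 Oracle Model

Let $\mathcal X\subset\mathbb R^d$ be a compact convex set of diameter at most $1$, and let $\Pi$ be the Euclidean projection onto it. Let $\ell=(\ell_1,\dots,\ell_N)$ be convex functions on $\mathcal X$. A *query* $(i,x)$ returns $\ell_i(x)$ and a subgradient $\nabla\ell_i(x)$ of norm at most $1$. A *pass* is $N$ queries. For Lipschitz constant $G$ and diameter $R$, replace $\epsilon$ by $\epsilon/(GR)$ throughout.

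We write $H:=1+\ln N$, and $z^\downarrow$ for the nonincreasing rearrangement of $z$.

### 3.2 Law-Invariant Risk Measures

Let $U$ be a nonempty, closed, convex, permutation-invariant subset of the probability simplex in $\mathbb R^N$, and define

$$
\mathcal R_U(z):=\max_{q\in U}\langle q,z\rangle .
$$

These are exactly the law-invariant coherent risk measures on $N$ equally likely outcomes. Let $Q_U(\epsilon)$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-minimizer of $\mathcal R_U(\ell(x))$ with probability at least $2/3$, for all $d$, $\mathcal X$ and $\ell$.

The upper bound applies to a larger class. Call $\varphi:\mathbb R^N\to\mathbb R$ a *$U$-risk* if it is convex, permutation-invariant, and satisfies $\varphi(z)-\varphi(z')\le\mathcal R_U(z-z')$ for all $z,z'$. In particular, $\mathcal R_U$ is a $U$-risk.

Let $C_k(z)$ be the average of the $k$ largest entries of $z$. For a nonincreasing $q\in U$, put $\nu_k=k(q_k-q_{k+1})$ with $q_{N+1}=0$. Then $\nu$ is a probability vector and $\langle q,z^\downarrow\rangle=\langle\nu,C(z)\rangle$. These vectors $\nu$ form a compact convex set $\mathcal N$. The conjugate of a $U$-risk is permutation-invariant and infinite outside $U$, so the rearrangement inequality gives

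$$
\varphi(z)=\max_{\nu\in\mathcal N}\ \langle\nu,C(z)\rangle-\psi(\nu) \tag{1}
$$

for a closed proper convex function $\psi$. For $\mathcal R_U$ we have $\psi=0$.

### 3.3 The Pass Number

The *profile* of $U$ is $w_k:=\max_{q\in U}(q_1+\dots+q_k)$. We define

$$
\rho(P):=\max_k\frac{w_k}{P\sqrt{k+P}},\qquad P_U(\epsilon):=\min\{P\ge1:\rho(P)\le\epsilon\}.
$$

Since $P\sqrt{k+P}$ is within a factor $\sqrt2$ of $\max\{P\sqrt k,P^{3/2}\}$,

$$
P_U(\epsilon)\asymp1+\max_k\min\Big\{(w_k/\epsilon)^{2/3},\ w_k/(\epsilon\sqrt k)\Big\}. \tag{2}
$$

## 4 Proposed Method

The main result is the following theorem.

**Theorem 4.1.** *Let $U$ be as above, let $0<\epsilon\le1/8$, and let $P=P_U(\epsilon)$.*

*(i) For every $U$-risk $\varphi$, an $\epsilon$-minimizer of $\varphi(\ell(x))$ can be found with probability at least $2/3$ using*

$$
O\big(NP\,H^5\log(H/\epsilon)+H^6\epsilon^{-2}\big)
$$

*queries, where the implied constant is absolute.*

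*(ii) $Q_U(\epsilon)\ge1/(64\epsilon^2)$. If $P\ge64$, then also $Q_U(\epsilon)\ge2^{-17}NP$.*

*Consequently, $N+Q_U(\epsilon)=\widetilde\Theta\big(NP_U(\epsilon)+\epsilon^{-2}\big)$.*

Write $F=\varphi\circ\ell$, with minimizer $x^*$ and minimum $F^*$. By (1) and the dual form of CVaR [20],

$$
F(x)=\max_{\nu\in\mathcal N}\ \min_{\eta\in\mathbb R^N}\ \sum_k\nu_k\Big(\eta_k+\frac1k\sum_i(\ell_i(x)-\eta_k)_+\Big)-\psi(\nu).
$$

For fixed $(\nu,\eta)$, this expression is a sum over examples and can be sampled. The difficulty is that $\nu$ and $\eta$ have $N$ coordinates each, and their errors must not accumulate under acceleration. Sections 5 and 6 address this for the inner variables $(x,\eta)$ and the outer variable $\nu$, respectively.

The method takes an integer $M\ge2$, which is roughly the number of passes, and sets

$$
\theta=\frac1M,\qquad r=\theta^{3/2},\qquad\tau_k=\frac1{M\sqrt{k+M}},\qquad s=\max_{\nu\in\mathcal N}\sum_k\nu_k\tau_k .
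$$

It runs in stages. A stage has an accuracy parameter $\sigma\ge s$ and uses

$$
T=\Big\lceil16C_0\Big(H(N+M)+\frac{H^2}{M\sigma^2}\Big)\Big\rceil,\qquad\alpha=\frac{\theta}{\sigma T},\qquad C_0=10^5. \tag{3}
$$

> **Algorithm 1: One stage, with input $x_{\rm in}$ and $\sigma$**
>
> Set $\tilde x=v=x_{\rm in}$. Repeat the following *epoch* until $3MT$ steps have been made in total.
>
> 1. Set $y=(1-\theta)\tilde x+\theta v$ and $u=v$. Query all losses at $\tilde x$ and $y$, and form $\pi$ by (4).
> 2. Repeat the following *step*.
>    - Set $x=(1-\theta)\tilde x+\theta u$. Compute $\eta$ by (5) and $\nu$ by (8).
>    - Draw $i\sim\pi$, query $(i,x)$, and form $g,\zeta,e$ by (6).
>    - Set $u\leftarrow\Pi(u-2\alpha g)$.
>
>    Stop when the epoch has $T$ steps, when the stage has $3MT$ steps, or when $\|u-v\|>\sqrt\theta$. The last event is an *exit*.
> 3. Let $\gamma$ be the number of steps in the epoch divided by $T$. With sums over the epoch, set $v\leftarrow\Pi(v-\alpha\sum g)$ and $\tilde x\leftarrow(1-\gamma)\tilde x+\frac1T\sum x$.
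>
> **Output:** $x_{\rm out}=\frac14\big(\tilde x+\theta\sum_j\gamma^{(j)}\tilde x^{(j)}\big)$, where epoch $j$ has weight $\gamma^{(j)}$ and starts from the *anchor* $\tilde x^{(j)}$.

Since $\theta\sum_j\gamma^{(j)}=3$, the output lies in $\mathcal X$. Every step satisfies $\|x-y\|\le r$.

## 5 Inner Problem: Minimizing Mixtures of Tail Averages

In this section, we smooth the tail averages, construct single-sample estimates, and describe the updates of $x$ and $\eta$.

### 5.1 Smoothed Tail Averages

The losses may span an arbitrarily wide range, so we first localize the thresholds. Before the first stage, compute $z^0=\ell(x_0)$ at some $x_0\in\mathcal X$, and relabel the losses so that $z^0$ is nonincreasing. For each integer $b$ whose *block* $B_b=\{k:\lfloor z^0_k\rfloor=b\}$ is nonempty, define

$$
A_b=\{i:\lfloor z_i^0\rfloor\ge b+3\},\qquad I_b=\{i:|\lfloor z_i^0\rfloor-b|\le2\},\qquad m_b=\min\Big\{1,\frac{|I_b|}{|A_b|+1}\Big\}.
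$$

For $k\in B_b$, only the losses in $I_b$ can cross the $k$th largest loss. Let $\bar\tau_k=\tau_k/m_b$, and replace the hinge by

$$
h_{ik}(a)=\begin{cases}a,&i\in A_b,\\ \int_{-\infty}^a\min\{1,N^{-1}\exp(a'/\bar\tau_k)\}\,da',&i\in I_b,\\ 0,&\text{otherwise.}\end{cases}
$$

Each $h_{ik}$ is convex, and its derivative lies in $[0,1]$ and is $(1/\bar\tau_k)$-Lipschitz. Define

$$
c_k(z,\eta_k)=\eta_k+\frac1k\sum_ih_{ik}(z_i-\eta_k),\qquad S_k(z)=\min_{\eta_k}c_k(z,\eta_k).
$$

Because $|A_b|<k\le|A_b|+|I_b|$, the equation $\sum_ih'_{ik}(z_i-\eta_k)=k$ has a solution $\eta_k(z)$, and this solution attains the minimum. Write $p_{ik}(z)=h'_{ik}(z_i-\eta_k(z))$. The function $S_k$ is convex and nondecreasing, so

$$
f(x,\nu):=\langle\nu,S(\ell(x))\rangle-\psi(\nu)
$$

is convex in $x$.

**Lemma 5.1.** *Let $z\in\ell(\mathcal X)$ and $k\in B_b$. Then $z^\downarrow_k\in[b-1,b+2]$, and*

$$
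C_k(z)-\tau_k\ln N\le S_k(z)\le c_k(z,z_k^\downarrow)\le C_k(z)+\tau_k .
$$

*Moreover, $\sum_bm_b\le10H$ and $\sum_i\max_kp_{ik}(z)/k\le6H$.*

All proofs for Sections 5 and 6 are in Appendix A.

### 5.2 Single-Sample Estimates

In an epoch, write $\tilde z=\ell(\tilde x)$, $z^y=\ell(y)$ and $\tilde p_{ik}=p_{ik}(\tilde z)$. Examples are sampled from

$$
\pi_i\ \propto\ \max_k\frac{p_{ik}(\tilde z)}k+\max_k\frac{p_{ik}(z^y)}k. \tag{4}
$$

At each step, a learner described in Section 5.3 supplies a prediction $\xi$ of $\xi^*:=\ell(x^*)^\downarrow$. The thresholds are

$$
\eta_k=\text{the projection of }(1-\theta)\eta_k(\tilde z)+\theta\xi_k\text{ onto }[\eta_k(z^y)-r,\ \eta_k(z^y)+r]. \tag{5}
$$

Let $z=\ell(x)$ and $p_{ik}=h'_{ik}(z_i-\eta_k)$. From the single query $(i,x)$ we compute

$$
g=\sum_k\frac{\nu_kp_{ik}}{k\pi_i}\nabla\ell_i(x),\qquad
\zeta_k=\frac{\nu_k(\tilde p_{ik}-p_{ik})}{k\pi_i},\qquad
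e_k=\frac{h_{ik}(z_i-\eta_k)-h_{ik}(z^y_i-r-\eta_k)}{k\pi_i}. \tag{6}
$$

A subscript $t$ indexes the steps of a stage. We write $\mathbb E_t$ for the expectation over the draw of $i$ at step $t$, given the past. The *payoff* of the step is

$$
\Phi_t(\nu)=\sum_k\nu_k\big[c_k(z,\eta_k)-(1-\theta)S_k(\tilde z)\big]-\theta\psi(\nu).
$$

We also use the nonnegative quantities

$$
D_{t,k}=\frac{\bar\tau_k}{2k}\sum_i(p_{ik}-\tilde p_{ik})^2,\qquad D_t=\sum_k\nu_{t,k}D_{t,k},\qquad D'_{t,k}=c_k(z,\eta_k)-S_k(z).
$$

**Lemma 5.2.** *At every step,*

$$
\Phi_t(\nu_t)\le\theta(F^*+s)+\theta\,\mathbb E_t\big[\langle g_t,u_t-x^*\rangle+\langle\zeta_t,\xi_t-\xi^*\rangle\big]-\tfrac12D_t .
$$

The term $-D_t/2$ will pay for the variance of the estimates. To state the variance bound, let

$$
V_t=\|g_t\|^2+\sum_b\frac1{m_b}\Big(\sum_{k\in B_b}|\zeta_{t,k}|\Big)^2 .
$$

**Lemma 5.3.** *At every step, $0\le e_{t,k}\le T\tau_k$, and*

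$$
\frac{\theta^2}{\sigma T}\,\mathbb E_tV_t\le\frac{\theta\sigma+D_t}{16},\qquad
\frac{\mathbb E_te_{t,k}^2}{T\tau_k}\le\frac\theta{16}\big(\tau_k+\min\{D_{t,k},D'_{t,k}\}\big). \tag{7}
$$

### 5.3 Update Rule

Although $\xi^*$ has $N$ coordinates, it is sorted. Its restriction to $B_b$ therefore lies in the convex hull of $|B_b|+1$ *step vectors*, which equal $b+2$ on an initial segment of $B_b$ and $b-1$ on the rest. On each block, we let $\xi_t$ be the weighted average of the step vectors $\chi$, with weights proportional to

$$
\exp\Big(-\frac{\theta}{\sigma m_bT}\sum_{t'<t}\sum_{k\in B_b}\zeta_{t',k}\chi_k\Big).
$$

The model is updated as in Algorithm 1, where $u$ moves with twice the step size of $v$. This choice produces a negative term for every exit, which will bound the number of full passes.

**Lemma 5.4.** *If the stage has $K_{\rm ex}$ exits, then*

$$
\frac\theta T\sum_t\big[\langle g_t,u_t-x^*\rangle+\langle\zeta_t,\xi_t-\xi^*\rangle\big]
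\le\frac\sigma2+10\sigma H^2-\frac{\sigma\theta}8K_{\rm ex}+\frac{9\theta^2}{8\sigma T^2}\sum_tV_t .
$$

## 6 Outer Problem: Learning the Worst-Case Spectrum

### 6.1 Optimization

Let $\Phi_t^-$ be the payoff $\Phi_t$ with $z$ replaced by $z^y-r\mathbf 1$. It is known before the sample is drawn, and

$$
\widehat\Phi_t(\nu):=\Phi_t^-(\nu)+\langle\nu,e_t\rangle
$$

is an unbiased estimate of $\Phi_t(\nu)$. Using the weighted entropy $\mathrm{Ent}(\nu)=\sum_k\tau_k(\nu_k\ln\nu_k-\nu_k)$, we choose

$$
\nu_t=\arg\max_{\nu\in\mathcal N}\ \frac1T\Big(\sum_{t'<t}\widehat\Phi_{t'}(\nu)+\Phi_t^-(\nu)\Big)-\mathrm{Ent}(\nu). \tag{8}
$$

This learner is not restarted between epochs, so its noise averages out over the whole stage.

**Lemma 6.1.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le H$ such that, simultaneously for all $\nu\in\mathcal N$ with $\psi(\nu)<\infty$,*

$$
\frac1T\sum_t\big[f(x_t,\nu)-(1-\theta)f(\tilde x_t,\nu)\big]
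\le\frac1T\sum_t\widehat\Phi_t(\nu_t)+\frac1{T^2}\sum_{t,k}\frac{\nu_{t,k}e_{t,k}^2}{\tau_k}+s(2H+Z+1).
$$

*Here $\tilde x_t$ is the anchor in use at step $t$.*

Both terms of the minimum in (7) are needed. The variance under the played mixture $\nu_t$ is paid for by $D_t$. A comparator $\nu$ may instead put weight on levels whose thresholds are poor and whose estimates are very noisy. At those levels, $c_k$ exceeds $S_k$ by $D'_{t,k}$, and this excess pays for the noise.

### 6.2 Convergence Analysis

Combining the two levels bounds the error and the number of exits together.

**Theorem 6.2.** *For $\sigma\ge s$, Algorithm 1 satisfies*

$$
4\,\mathbb E[F(x_{\rm out})-F^*]+\frac{\sigma}{8M}\,\mathbb EK_{\rm ex}\le F(x_{\rm in})-F^*+24H^2\sigma .
$$

Theorem 4.1(i) follows by halving $\sigma$ from stage to stage, as shown in Appendix A.1.

## 7 Lower Bound

Suppose that at most $k$ losses are nonzero and that they are nonnegative. By symmetry, their risk is at least $w_k/k$ times their sum. We arrange about $k$ losses into chains of length $L\le k/2$, and hide each chain in its own part of the data. A link of a chain cannot be detected until the previous link has been found. Advancing most chains by one link therefore costs $\Omega(N)$ queries.

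While half of the chains are unfinished, the excess risk is $\Omega(w_k/(L\sqrt k))$. Choosing the best $k$ allows $L\asymp P_U(\epsilon)$. Appendix B gives the full proof of Theorem 4.1(ii).

## 8 Results for Specific Risk Measures

The table evaluates (2), up to constant factors, for $\epsilon\ge N^{-3/2}$. The query complexity is $N$ times the last column plus $\epsilon^{-2}$, in the sense of Theorem 4.1.

| Risk measure | Profile | Passes $P_U(\epsilon)$ |
|---|---|---|
| Maximum | $w_k=1$ | $\epsilon^{-2/3}$ |
| Average of the top $K$ | $w_k=\min\{1,k/K\}$ | $1+\min\{\epsilon^{-2/3},(\epsilon\sqrt K)^{-1}\}$ |
| $\chi^2$ ball $\lVert q\rVert_2\le\varrho$, $N^{-1/2}\le\varrho\le1$ | $w_k\le\varrho\sqrt k$, and $w_k=1$ for $k\ge\varrho^{-2}$ | $1+\min\{\epsilon^{-2/3},\varrho/\epsilon\}$ |
| Power distortion, $0<a<1/2$ | $w_k=(k/N)^a$ | $1+(N^a\epsilon)^{-2/(3-2a)}$ |
| Mean plus upper semideviation of order $1/a>2$ | $w_k\asymp(k/N)^a$ | $1+(N^a\epsilon)^{-2/(3-2a)}$ |

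For example, take the semideviation of order $4$ and $\epsilon=N^{-1/2}$. The complexity is $\widetilde\Theta(N^{6/5})$, compared with $O(N^2)$ for the subgradient method.

A finite-valued supremum of $U$-risks is again a $U$-risk. Hence constraints can be added at no polynomial cost, regardless of their number.

**Corollary 8.1.** *Let $\varphi_0$ and $(\varphi_j)_{j\in\mathcal J}$ be $U$-risks, where $\mathcal J$ is any index set. Suppose that*

$$
\min_{x\in\mathcal X}\varphi_0(\ell(x))\quad\text{s.t.}\quad\varphi_j(\ell(x))\le0\ \ \forall j\in\mathcal J
$$

*is feasible. With $\widetilde O(NP_U(\epsilon)+\epsilon^{-2})$ queries and probability at least $2/3$, one can find a point whose objective exceeds the optimum by at most $\epsilon$ and which violates every constraint by at most $\epsilon$.*

The proof is in Appendix A.2. The corollary covers, for instance, simultaneous upper bounds on all tail averages $C_k$ with $k\ge K$.

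## 9 Conclusions and Limitations

We have determined the number of passes needed to minimize any law-invariant coherent risk measure of convex Lipschitz losses. It depends only on the profile, so a worst case over many spectra costs about as much as the hardest single one.

The characterization has several limits. It leaves logarithmic factors open and does not resolve budgets below one pass. For convex risk measures that are not coherent, we prove only the upper bound. Finally, we count queries rather than arithmetic: each step updates vectors of length $N$ and solves the convex program (8) exactly. Obtaining a running time proportional to the query count remains open.

## A Proofs

We use two elementary facts. First, for $k\in B_b$,

$$
\frac{k-|A_b|}{k}\le\min\Big\{1,\frac{|I_b|}k\Big\}\le m_b. \tag{9}
$$

Second, since $h_{ik}$ is convex with a $(1/\bar\tau_k)$-Lipschitz derivative, for all $z,z',\eta_k,\eta'_k$,

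$$
c_k(z',\eta'_k)\ge c_k(z,\eta_k)+\sum_i\frac{p_{ik}}k(z'_i-z_i)+\Big(1-\sum_i\frac{p_{ik}}k\Big)(\eta'_k-\eta_k)+\frac{\bar\tau_k}{2k}\sum_i(p'_{ik}-p_{ik})^2, \tag{10}
$$

where $p_{ik}=h'_{ik}(z_i-\eta_k)$ and $p'_{ik}=h'_{ik}(z'_i-\eta'_k)$.

**Proof of Lemma 5.1.** Since $\|z-z^0\|_\infty\le1$, we have $z_k^\downarrow\in[b-1,b+2)$. Entries in $A_b$ are at least $b+2$, and entries outside $A_b\cup I_b$ are less than $b-1$. Hence any set $\mathcal K$ of $k$ largest entries satisfies $A_b\subset\mathcal K\subset A_b\cup I_b$.

For $i\in I_b$,

$$
(a-\bar\tau_k\ln N)_+\le h_{ik}(a)\le a_++\bar\tau_k/N .
$$

Keeping only the terms in $\mathcal K$ gives $c_k(z,\eta_k)\ge C_k(z)-\frac{k-|A_b|}k\bar\tau_k\ln N$ for every $\eta_k$. In the other direction, $c_k(z,z_k^\downarrow)\le C_k(z)+\frac{|I_b|}{Nk}\bar\tau_k$. Both fractions are at most $m_b$ by (9), which proves the approximation bounds.

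The set $I_b$ is the interval $\{|A_b|+1,\dots,|A_b|+|I_b|\}$, and each index lies in at most five such sets. Thus $\sum_b\sum_{i\in I_b}1/i\le5H$. Since

$$
\sum_{i\in I_b}\frac1i\ge\frac{|I_b|}{|A_b|+|I_b|}\ge\frac{m_b}2,
$$

we obtain $\sum_bm_b\le10H$.

Finally, let $k\in B_b$. If $i\in A_b$, then $p_{ik}(z)/k=1/k\le1/i$. If $z_i$ is the $j$th largest entry in $I_b$, then monotonicity and $\sum_{i'}p_{i'k}(z)=k$ give $p_{ik}(z)/k\le1/(|A_b|+j)$. The first bounds sum over $i$ to at most $H$. The second bounds sum over $b$ and $j$ to at most $5H$. ∎

**Proof of Lemma 5.2.** Apply (10) with $(z',\eta'_k)=(\tilde z,\eta_k(\tilde z))$ and weight $1-\theta$, and with $(z',\eta'_k)=(\ell(x^*),\xi_k^*)$ and weight $\theta$. Use $\ell_i(x')-\ell_i(x)\ge\langle\nabla\ell_i(x),x'-x\rangle$, the identity $(1-\theta)\tilde x+\theta x^*-x=\theta(x^*-u)$, and Lemma 5.1. Writing $\delta_k=1-\sum_ip_{ik}/k$ and $\eta_k^\circ=(1-\theta)\eta_k(\tilde z)+\theta\xi_k$, we obtain

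$$
\begin{aligned}
c_k(z,\eta_k)-(1-\theta)S_k(\tilde z)\le{}&\theta\big(C_k(\ell(x^*))+\tau_k\big)+\theta\sum_i\frac{p_{ik}}k\langle\nabla\ell_i(x),u-x^*\rangle\\
&+\theta\delta_k(\xi_k-\xi_k^*)+\delta_k(\eta_k-\eta^\circ_k)-(1-\theta)D_{t,k}.
\end{aligned}
$$

If $\eta_k>\eta_k^\circ$, then $\eta_k=\eta_k(z^y)-r$. In that case $z_i-\eta_k\ge z_i^y-\eta_k(z^y)$ for all $i$, so $\delta_k\le0$. Symmetrically, $\eta_k<\eta_k^\circ$ implies $\delta_k\ge0$. Hence $\delta_k(\eta_k-\eta_k^\circ)\le0$.

Multiply by $\nu_{t,k}$, sum over $k$, and subtract $\theta\psi(\nu_t)$. The claim follows from (1), $\mathbb E_t\zeta_{t,k}=\nu_{t,k}\delta_k$, and $\theta\le1/2$. ∎

**Proof of Lemma 5.3.** We omit the index $t$. The normalizing constant in (4) is at most $12H$, and $p_{iN}(\cdot)=1$ for all $i$. Therefore

$$
\frac1{\pi_i}\le6NH,\qquad\frac{\tilde p_{ik}}{k\pi_i}\le12H,\qquad\frac{p_{ik}(z^y)}{k\pi_i}\le12H .
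$$

For $k\le M$, we have $r\le\sqrt2\tau_k$. The arguments defining $p_{ik}$ and $p_{ik}(z^y)$ differ by at most $2r$. For $i\in I_b$ the function $\ln h'_{ik}$ is $(1/\tau_k)$-Lipschitz, and for other $i$ the derivative is constant. Since $\exp(2\sqrt2)<17$,

$$
p_{ik}\le17p_{ik}(z^y),\qquad\frac{p_{ik}}{k\pi_i}\le204H\qquad(k\le M). \tag{11}
$$

For $k>M$, the definition of $\tau_k$ gives

$$
\frac1{k\tau_k}\le2M^2\tau_k,\qquad r^2\le2\theta k\tau_k^2\qquad(k>M). \tag{12}
$$

*Bound on $g$.* Let $d_i=\sum_{k>M}\nu_k|p_{ik}-\tilde p_{ik}|/k$. Then $\|g\|\le204H+d_i/\pi_i$. By Cauchy–Schwarz, $\bar\tau_k\ge\tau_k$ and (12),

$$
\sum_id_i^2\le\Big(\sum_{k>M}\frac{\nu_k}{k\bar\tau_k}\Big)\cdot2D\le4M^2sD .
$$

Thus $\mathbb E\|g\|^2\le2(204H)^2+48NHM^2sD$.

*Bound on $\zeta$.* Split $\sum_{k\in B_b}|\zeta_k|=Y_b+Y'_b$ into the terms with $k\le M$ and those with $k>M$. We have $Y_b\le204H$. The difference $p_{ik}-\tilde p_{ik}$ vanishes outside $I_b$, and both $\tilde p_{ik}$ and $p_{ik}(z^y)$ sum over $I_b$ to $k-|A_b|$. By (9) and (11), $\mathbb EY_b\le18m_b\sum_{k\in B_b}\nu_k$. Hence $\sum_b\mathbb EY_b^2/m_b\le204\cdot18H$.

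Cauchy–Schwarz within each block, with $m_b\bar\tau_k=\tau_k$, gives

$$
\sum_b\frac{\mathbb EY_b'^2}{m_b}\le6NH\sum_b\Big(\sum_{k\in B_b,\,k>M}\frac{\nu_k}{k\tau_k}\Big)\Big(2\sum_{k\in B_b}\nu_kD_k\Big)\le24NHM^2sD .
$$

Altogether, $\mathbb EV\le C_0(H^2+NHM^2sD)$. The first inequality in (7) follows from (3) and $s\le\sigma$.

*Bound on $e$.* Since $0\le z_i-(z_i^y-r)\le2r$, convexity and monotonicity give $0\le e_k\le2rp_{ik}/(k\pi_i)$. As $r/k\le\sqrt2\tau_k$ for all $k$, we get $e_k\le17NH\tau_k\le T\tau_k$.

For $k\le M$, (11) gives

$$
\mathbb Ee_k^2\le4r^2\cdot204H\cdot17\le C_0H\tau_k^2=C_0\theta MH\tau_k^2 .
$$

For $k>M$, (12) gives $\mathbb Ee_k^2\le48\theta NH\tau_k^2\sum_ip_{ik}^2/k$. Any $p'\in[0,1]^N$ with sum $k$ satisfies $\sum_ip_{ik}^2\le2k+2\sum_i(p_{ik}-p'_i)^2$. Take $p'_i=\tilde p_{ik}$, and then $p'_i=p_{ik}(z)$. In the second case, (10) expanded at the minimizer $\eta_k(z)$ shows that $\frac{\bar\tau_k}{2k}\sum_i(p_{ik}-p_i')^2\le D'_k$. Therefore

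$$
\frac1k\sum_ip_{ik}^2\le2+\frac{4\min\{D_k,D'_k\}}{\tau_k}.
$$

In both ranges of $k$, the second inequality in (7) now follows from (3). ∎

**Proof of Lemma 5.4.** Consider an epoch that starts at $v$ and ends with $u^+$ and $v^+$. The standard inequality for projected gradient steps, with comparator $v^+$, gives

$$
\sum_t\langle g_t,u_t-v^+\rangle\le\frac{\|v-v^+\|^2-\|u^+-v^+\|^2}{4\alpha}+\alpha\sum_t\|g_t\|^2 .
$$

Optimality of the projection defining $v^+$ gives

$$
\sum_t\langle g_t,v^+-x^*\rangle\le\frac{\|v-x^*\|^2-\|v^+-x^*\|^2-\|v-v^+\|^2}{2\alpha}.
$$

Add the two inequalities and use $\|v-v^+\|^2+\|u^+-v^+\|^2\ge\frac12\|u^+-v\|^2$. The last quantity exceeds $\theta/2$ at an exit. Summing over epochs and multiplying by $\theta/T=\sigma\alpha$,

$$
\frac\theta T\sum_t\langle g_t,u_t-x^*\rangle\le\frac\sigma2-\frac{\sigma\theta}8K_{\rm ex}+\frac{\theta^2}{\sigma T^2}\sum_t\|g_t\|^2 .
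$$

By Hoeffding's lemma, exponential weights with rate $\lambda$ over $n$ experts has regret at most $\lambda^{-1}\ln n+\frac\lambda8\sum_t\Delta_t^2$, where $\Delta_t$ is the range of the losses in round $t$ [10]. On block $b$, we have $\lambda=1/(\sigma m_b)$, $\ln n\le H$, and $\Delta_t\le\frac{3\theta}T\sum_{k\in B_b}|\zeta_{t,k}|$. Summing over blocks, with $\sum_bm_b\le10H$, completes the proof. ∎

**Proof of Lemma 6.1.** We first prove a stability inequality. Let $\Lambda$ be concave, let $\nu^\circ$ maximize $\Lambda-\mathrm{Ent}$ on $\mathcal N$, and let $\nu\in\mathcal N$ have $\Lambda(\nu)$ finite. For $\lambda\in(0,1]$,

$$
\Lambda(\nu)-\Lambda(\nu^\circ)\le\frac{\mathrm{Ent}(\nu^\circ+\lambda(\nu-\nu^\circ))-\mathrm{Ent}(\nu^\circ)}\lambda .
$$

If $\nu_k>0=\nu_k^\circ$ for some $k$, the right side tends to $-\infty$ as $\lambda\downarrow0$, which is impossible. The limit is therefore $\sum_k\tau_k(\nu_k-\nu_k^\circ)\ln\nu_k^\circ$, summed over the support of $\nu^\circ$. For any vector $a$ with $0\le a_k\le\tau_k$, it follows that

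$$
\begin{aligned}
(\Lambda-\mathrm{Ent})(\nu)+\langle\nu,a\rangle-(\Lambda-\mathrm{Ent})(\nu^\circ)
&\le\sum_k\tau_k\Big(\nu_k\ln\frac{\nu_k^\circ\exp(a_k/\tau_k)}{\nu_k}+\nu_k-\nu_k^\circ\Big)\\
&\le\sum_k\tau_k\nu^\circ_k\big(\exp(a_k/\tau_k)-1\big)\\
&\le\langle\nu^\circ,a\rangle+\sum_k\frac{\nu_k^\circ a_k^2}{\tau_k},
\end{aligned}
$$

where the second inequality uses $\ln y\le y-1$.

Let $\Gamma_t=\max_{\mathcal N}\{\frac1T\sum_{t'\le t}\widehat\Phi_{t'}-\mathrm{Ent}\}$. By Lemma 5.3, we may apply the stability inequality to (8) with $a=e_t/T$. This gives

$$
\Gamma_t\le\Gamma_{t-1}+\frac1T\widehat\Phi_t(\nu_t)+\frac1{T^2}\sum_k\frac{\nu_{t,k}e_{t,k}^2}{\tau_k}.
$$

We have $\nu_k-\nu_k\ln\nu_k\le\nu_k\ln N+1/N$ and $\sum_k\tau_k\le\tau_N\sum_k\sqrt{N/k}\le2Ns$. Hence $\Gamma_0\le2sH$. Since $\mathrm{Ent}\le0$, every $\nu$ satisfies

$$
\frac1T\sum_t\widehat\Phi_t(\nu)\le2sH+\frac1T\sum_t\widehat\Phi_t(\nu_t)+\frac1{T^2}\sum_{t,k}\frac{\nu_{t,k}e_{t,k}^2}{\tau_k}. \tag{13}
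$$

It remains to remove the estimation error on the left. Put $W_{t,k}=e_{t,k}/(T\tau_k)\ge0$, and define

$$
Z_k=\sum_t\big(\mathbb E_tW_{t,k}-W_{t,k}-\tfrac12\mathbb E_tW_{t,k}^2\big),\qquad Z=\max\{0,Z_1,\dots,Z_N\}.
$$

The inequality $\exp(-W)\le1-W+W^2/2$ gives $\mathbb E\exp(Z_k)\le1$. Thus $\mathbb EZ\le\ln(N+1)\le H$. By (7), and because there are $3MT$ steps,

$$
\frac1T\sum_t\big[\Phi_t(\nu)-\widehat\Phi_t(\nu)\big]\le sZ+\frac\theta{32T}\sum_{t,k}\nu_k(\tau_k+D'_{t,k})\le sZ+s+\frac1T\sum_{t,k}\nu_kD'_{t,k}.
$$

Finally, $\Phi_t(\nu)-\sum_k\nu_kD'_{t,k}=f(x_t,\nu)-(1-\theta)f(\tilde x_t,\nu)$. Combining this identity with the last display and (13) proves the lemma. ∎

**Proof of Theorem 6.2.** Fix $\nu$ with $\psi(\nu)<\infty$. For an epoch with weight $\gamma$, anchor $\tilde x$ and next anchor $\tilde x^+$, convexity gives

$$
\frac1T\sum_t\big[f(x_t,\nu)-(1-\theta)f(\tilde x,\nu)\big]\ge f(\tilde x^+,\nu)-f(\tilde x,\nu)+\theta\gamma f(\tilde x,\nu).
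$$

Summing over epochs and using convexity again, the left side of Lemma 6.1 is at least $4f(x_{\rm out},\nu)-f(x_{\rm in},\nu)$. Choose $\nu$ to attain (1) at $\ell(x_{\rm out})$. By Lemma 5.1, this quantity is at least

$$
4F(x_{\rm out})-F(x_{\rm in})-s(4\ln N+1).
$$

On the right side of Lemma 6.1, the differences $\widehat\Phi_t(\nu_t)-\Phi_t(\nu_t)$ have conditional mean zero. Apply Lemma 5.2, take expectations, and use Lemma 5.4 and (7). The expected right side is at most

$$
3(F^*+s)+s(3H+1)+\frac{3s}{16}+\frac\sigma2+10\sigma H^2+\frac{27\sigma}{128}-\frac{\sigma\theta}8\mathbb EK_{\rm ex}+\Big(\frac\theta{16}+\frac9{128}-\frac12\Big)\frac1T\sum_t\mathbb ED_t .
$$

The last coefficient is negative. Using $s\le\sigma$ and $H\ge1$ gives the claim. ∎

### A.1 Proof of Theorem 4.1(i)

Let $\sigma_j=2^{-j}$, and let $J$ be the first index with $\sigma_J\le\epsilon/(72H^2)$. Choose the least $M\ge2$ for which $s\le\sigma_J$. Starting from $x_0$, run stages with parameters $\sigma_1,\dots,\sigma_J$, and use each output as the next input.

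The initial error is at most $1$. By Theorem 6.2 and induction, stage $j$ has expected error at most $12H^2\sigma_j$ and at most $384MH^2$ expected exits. In particular, the final expected error is at most $\epsilon/6$.

A stage has at most $3M+1+K_{\rm ex}$ epochs, so it makes at most $3MT+2N(3M+1+K_{\rm ex})$ queries. The expected total is

$$
O\big(JNMH^2+JM^2H+H^2\sigma_J^{-2}\big). \tag{14}
$$

Since $s\le M^{-3/2}$, we have $M\le\lceil\sigma_J^{-2/3}\rceil$. The third term of (14) therefore absorbs the second.

It remains to compare $M$ with $P$. Let $\nu\in\mathcal N$ correspond to $q\in U$. For each $K\le N$,

$$
w_K\ge\sum_{i\le K}q_i=\sum_k\nu_k\min\{1,K/k\}\ge\frac12\sum_{K\le k<2K}\nu_k .
$$

Multiplying by $\tau_K$ and summing over powers of two gives $s\le2(1+\log_2N)\rho(M)\le3H\rho(M)$. Since $\rho(aP)\le\rho(P)/a$ for $a\ge1$, we conclude that $M=O(H^3P)$. Substituting into (14) gives the stated bound in expectation.

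Stop the algorithm if it exceeds six times this bound. By Markov's inequality, stopping and an error above $\epsilon$ each have probability at most $1/6$. ∎

### A.2 Proof of Corollary 8.1

The optimal value $\mathrm{OPT}$ lies within $1$ of $\varphi_0(\ell(x_0))$. For a level $c$ in this interval, consider $\max\{\varphi_0-c,\sup_j\varphi_j\}$. It is finite at the loss vector of a feasible point, hence finite everywhere, and it is a $U$-risk.

Minimize it to accuracy $\epsilon/2$, evaluate the result with one pass, and accept $c$ if the value is at most $\epsilon/2$. If the minimization succeeds, every $c\ge\mathrm{OPT}$ is accepted. Bisection therefore finds an accepted level $c\le\mathrm{OPT}+\epsilon/2$ in $O(\log(1/\epsilon))$ rounds, and its point has the required properties. Keeping the best of $O(\log(1/\epsilon))$ independent runs in each round makes all rounds succeed with probability at least $2/3$. ∎

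## B Proof of Theorem 4.1(ii)

It suffices to give a distribution over instances on which every deterministic algorithm with $Q$ queries succeeds with probability at most $1/2$.

Both constructions use *hidden directions*, following [11, 22]. Each hidden direction has its own set of $d_0$ coordinates and is an independent, uniformly random standard basis vector of that set. The domain is the ball of radius $1/2$ about the origin. For a point $x$ that does not depend on a collection of hidden directions, Markov's inequality gives

$$
\Pr\big(|\langle u,x\rangle|>\beta\text{ for some }u\text{ in the collection}\big)\le\frac1{d_0\beta^2}. \tag{15}
$$

We take $d_0\ge4(Q+1)/\beta^2$, where $\beta$ is specified in each construction.

### B.1 The Term $\epsilon^{-2}$

This bound is classical [19]. Let $n=\lfloor1/(32\epsilon^2)\rfloor$ and $\beta=1/(16n^{3/2})$, and let every loss equal $\max_{j\le n}\{\langle u_j,x\rangle-3j\beta\}$. Suppose that $Q<n$.

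Consider the run in which query $t$ is answered using only the pieces $j\le t$. Count the output as point $Q+1$. Point $t$ is independent of $u_t,\dots,u_n$. By (15), with probability at least $3/4$, every point $t$ has inner products at most $\beta$ in absolute value with these directions.

On this event, all answers are correct, and the output has value at least $-4n\beta=-1/(4\sqrt n)$. The minimum is at most $-1/(2\sqrt n)$, so the error exceeds $\epsilon$. Thus $Q_U(\epsilon)\ge n\ge1/(64\epsilon^2)$.

### B.2 The Term $NP$

Let $P\ge64$. By continuity, some $k$ satisfies $w_k=\epsilon P\sqrt{k+P}$. In particular, $\epsilon^{-2}\ge P^3$, so Appendix B.1 proves the claim when $P\ge N$. Otherwise, replace $k$ by $\max\{k,\lceil P\rceil\}$. We then have

$$
P\le k\le N,\qquad w_k\ge\epsilon P\sqrt k. \tag{16}
$$

**Construction.** Set

$$
L=\Big\lfloor\frac P{64}\Big\rfloor,\quad m=\Big\lfloor\frac k{2L}\Big\rfloor,\quad n=mL,\quad B=\Big\lfloor\frac Nm\Big\rfloor,\quad a=\frac1{2\sqrt n},\quad\beta=\frac a{8L}.
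$$

Then $k/4\le n\le k/2$, $B\ge2L$, and $nB\ge NL/2\ge NP/256$.

Give each of $m$ chains its own group of $B$ indices. Independently for each chain $c$, choose distinct positions $i_{c,1},\dots,i_{c,L}$ uniformly from its group, and choose hidden directions $u_{c,1},\dots,u_{c,L}$. Write $x_{c,j}=\langle u_{c,j},x\rangle$ and $x_{c,0}=a$. The $j$th *link* of chain $c$ is

$$
\ell_{i_{c,j}}(x)=\tfrac12\big(x_{c,j-1}-x_{c,j}-3\beta\big)_+ .
$$

All other losses are zero. The oracle returns the gradient where a loss is positive, and zero elsewhere. The losses are nonnegative, convex and $1$-Lipschitz. They all vanish at $a\sum_{c,j}u_{c,j}\in\mathcal X$, so $F^*=0$.

**An idealized run.** Let $Q\le2^{-17}NP$, so that $Q\le nB/512$. Call the first link of a chain that has not been found *pending*. A pending link becomes *found* when its position is queried. The idealized oracle answers correctly at found and pending links, and answers $(0,0)$ elsewhere.

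In this run, the directions of unfound links remain independent and uniform given the past. By (15), with probability at least $3/4$, every query point and the output satisfy $|x_{c,j}|\le\beta$ for all links not yet found. On this event, each link after a pending one vanishes near the query point. The idealized run then coincides with the true run.

**Few links are found.** Fix a link $(c,j)$. Condition on all directions, all positions in the other chains, and $i_{c,1},\dots,i_{c,j-1}$. Until this link is found, the idealized run follows a fixed sequence of queries, while $i_{c,j}$ is uniform over at least $B/2$ positions. Hence, with probability at most $1/16$, the link is found within the first $B/32$ queries made to its group while it is pending.

Each query counts toward at most one pending link. At most $32Q/B\le n/16$ links can therefore receive more than $B/32$ such queries. The expected number of found links is thus at most $n/8$. With probability at least $3/4$, fewer than $n/2$ links are found, and at least $m/2$ chains have an unfound last link.

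**The risk remains large.** Both events hold with probability at least $1/2$. The output $x$ then has $|x_{c,L}|\le\beta$ in at least $m/2$ chains. By telescoping, the losses of each such chain sum to at least $\frac12(a-\beta-3L\beta)\ge a/4$.

Choose a set of $k$ indices containing all links, and a vector of $U$ with mass $w_k$ on that set. Averaging over permutations of the set gives a vector of $U$ with weight $w_k/k$ on each of its indices. Therefore, by (16),

$$
F(x)\ge\frac{w_k}k\cdot\frac{ma}8=\frac{w_k\sqrt n}{16kL}\ge\frac{w_k}{32L\sqrt k}\ge\frac{\epsilon P}{32L}\ge2\epsilon .
$$

The algorithm fails with probability at least $1/2$, which completes the proof. ∎
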